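\documentclass[preprint,3p,11pt,authoryear]{elsarticle}

\usepackage{amssymb,amsthm,mathtools,mathrsfs,dsfont}
\usepackage{appendix}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\OO}{\mathcal O}
\newcommand{\oo}{\mathrm{o}}
\newcommand{\e}{\varepsilon}
\newcommand{\leqdef}{\vcentcolon=}
\newcommand{\rd}{{\rm d}}
\newcommand{\ind}{\mathds{1}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\arcosh}{arcosh}

\begin{document}

\begin{frontmatter}

\title{The exact exponential rate of the Le Cam deficiency between Poisson and Gaussian experiments with a small excess of exposure}
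\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we determine how accurately a $\mathrm{Poisson}(\lambda)$ observation and a $\mathrm{Normal}(\sqrt{\lambda},1/4)$ observation, with $\lambda\geq\lambda_0$ unknown, can be simulated from one another when the source is observed $1+\e$ times longer than the target. As $\e\to0$ and $\e^3\lambda_0\to\infty$, the Le Cam deficiency equals $\exp\{-(\pi^2/24+\oo(1))\,\e^3\lambda_0\log(1/\e)\}$ in both directions. The constant is the mass of an explicit equilibrium measure, which decides how many moments a tilted Airy function can share with a positive measure. We then find, with its leading constant, the number of additional observations that a multinomial experiment with $N$ trials and $m$ cells and its Gaussian counterpart need in order to reproduce each other. Here $m=N^{1-\oo(1)}$, $m\log m=\oo(N)$, and the cell probabilities are at least $b/m$ for a fixed $b\in(0,1)$.
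\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

For a minimal intensity $\lambda_0>0$ and an exposure $t>0$, consider the experiments
\begin{equation}\label{eq:experiments}
\mathscr{P}_t\leqdef\{\mathrm{Poisson}(t\lambda)\}_{\lambda\geq\lambda_0},
\qquad
\mathscr{Q}_t\leqdef\{\mathrm{Normal}(\sqrt{t\lambda},1/4)\}_{\lambda\geq\lambda_0}.
\end{equation}
The deficiency of a source $\mathscr{E}=\{\mathbb{S}_\lambda\}$ with respect to a target $\mathscr{F}=\{\mathbb{T}_\lambda\}$ is
\begin{equation}\label{eq:deficiency}
\delta(\mathscr{E},\mathscr{F})\leqdef\inf_T\sup_\lambda\|\mathbb{S}_\lambda T-\mathbb{T}_\lambda\|_{\mathrm{TV}},
\end{equation}
where $T$ runs over Markov kernels. From a local limit theorem, \cite{Ouimet2021a} derived the bound $C/\sqrt{\lambda_0}$ for both deficiencies between $\mathscr{P}_1$ and $\mathscr{Q}_1$, following a sketch by \cite{Pollard2010}. An error of this size per coordinate justifies the Gaussian approximation of $d$ independent counts only when $d=\oo(\lambda_0)$.

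In higher dimension, it is natural to ask how much data the approximation costs. The objective of this paper is to find the trade-off between this cost and the accuracy. We show in Theorem~\ref{thm:main} that, as $\e\to0$ and $\e^3\lambda_0\to\infty$,
\begin{equation}\label{eq:intro.main}
\log\delta(\mathscr{P}_{1+\e},\mathscr{Q}_1)\sim\log\delta(\mathscr{Q}_{1+\e},\mathscr{P}_1)\sim-\frac{\pi^2}{24}\,\e^3\lambda_0\log\frac1\e .
\end{equation}
For $d$ independent counts with $\log\lambda_0\ll\log d\ll\lambda_0$, it follows that both deficiencies drop from $1$ to $0$ at
\begin{equation}\label{eq:eps.star}
\e_\star\leqdef\bigg(\frac{36}{\pi^2}\cdot\frac{\log d}{\lambda_0\log(\lambda_0/\log d)}\bigg)^{1/3}.
\end{equation}
A threshold of the same form holds in the multinomial problem of \cite{Carter2002} when the number of cells is nearly proportional to the sample size.

Both bounds in \eqref{eq:intro.main} come from a single moment problem, which is solved in Section~\ref{sec:moment}. The statistical results are stated and proved in Section~\ref{sec:applications}, and three auxiliary results are collected in the Appendix.

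\begin{remark}
The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on quantities that have been declared fixed, but never on $n$, $\e$ or the intensities. We write $u\sim v$ if $u/v\to1$, and $u\ll v$ if $u/v\to0$. The total variation distance is the supremum over events, and $H$ is the $L^2$ distance between square roots of densities (the Hellinger distance). Thus $H^2/2\leq\|\cdot\|_{\mathrm{TV}}\leq H$, and $H^2$ is convex and subadditive over products.
\end{remark}

\section{A moment problem for the Airy function}\label{sec:moment}

The kernel that turns one of the experiments \eqref{eq:experiments} into the other must add a little variance and correct a third cumulant. After rescaling, its displacement should have a moment generating function close to $e^{n\Phi(t)}$, where $n=2\e^3\lambda$ and
\begin{equation}
\Phi(t)\leqdef t^2+\frac{t^3}{3}.
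\end{equation}
No probability law has this generating function, since $\Phi$ is concave for $t<-1$; this is the simplest case of a theorem of \cite{Marcinkiewicz1939}. The corresponding signed density is an exponentially tilted Airy function. It is positive to the right of $z=-1$, it oscillates to the left, and its envelope is roughly $e^{-nV(z)}$, where
\begin{equation}\label{eq:V}
V(z)\leqdef\sup_{t\geq-1}\{tz-\Phi(t)\}=\frac23(1+z)_+^{3/2}-z-\frac23,\quad z\in\R.
\end{equation}

We need to know how many of its moments a positive measure can reproduce. By the theory of weighted polynomials \citep{MhaskarSaff1985,SaffTotik1997}, a polynomial of degree $\alpha n$ multiplied by $e^{-nV}$ is concentrated on an interval that grows with $\alpha$. We will see that this interval reaches $-1$ when $\alpha$ equals
\begin{equation}
\alpha_\star\leqdef\frac{\pi^2}{24}.
\end{equation}

Let $Z\geq3$ be an absolute constant, chosen in Lemma~\ref{lem:signed}. Let $\HH$ be the space of bounded holomorphic functions on the disc $|t|<3Z$, with supremum norm $\|\cdot\|$. For real $n>0$ and $\eta\in(0,1]$, let $\HH_{n,\eta}$ be the set of functions $f=e^{n\Psi}$ such that $\Psi\in\HH$ is real on the real axis and $\|\Psi-\Phi\|\leq\eta$. For a measure or a density $\nu$ on $\R$, write
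\[
\widehat\nu(t)\leqdef\int e^{ntz}\,\nu(\rd z).
\]

\begin{theorem}[Moment threshold]\label{thm:moment}
\leavevmode
\begin{enumerate}
\item[(a)] Fix $\alpha\in(0,\alpha_\star)$. There are $\eta,C>0$ such that, for all $n$ large enough, there is a linear map $f\mapsto\nu_f$ from $\HH$ to the bounded Borel functions on $[-Z,Z]$ which satisfies
\begin{equation}\label{eq:moment.a}
\sup|\nu_f|\leq e^{Cn}\|f\|,\qquad
|\widehat\nu_f(t)-f(t)|\leq e^{Cn}|t|^{\alpha n}\|f\|\quad\text{for }|t|\leq1,
\end{equation}
and $\nu_f\geq0$ whenever $f\in\HH_{n,\eta}$.
\item[(b)] Fix $\alpha\in(\alpha_\star,1)$. Let $n\to\infty$, $\eta\to0$ and $\tau\to0$, with $\tau\in\R\setminus\{0\}$. Then, eventually, every $f\in\HH_{n,\eta}$ and every positive measure $\nu$ on $\R$ satisfy
\begin{equation}\label{eq:moment.b}
\sup_{0\leq u\leq1}|\widehat\nu(u\tau)-f(u\tau)|\geq e^{-Cn}|\tau|^{\alpha n}.
\end{equation}
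\end{enumerate}
\end{theorem}

\begin{remark}
Two features of this statement matter in Section~\ref{sec:applications}. First, $f$ may differ from $e^{n\Phi}$ by a factor $e^{\oo(n)}$, which absorbs the cumulants of order four and higher. Second, the map in (a) is linear, so it commutes with the expectation over the observation.
\end{remark}

We begin with the signed density. For $h\in[-2,Z]$, let $\Gamma_h$ be the polygonal path with successive vertices $Z-2Zi$, $h-2Zi$, $h+2Zi$, $Z+2Zi$. For $f\in\HH$, define
\begin{equation}\label{eq:w}
w_f(z)\leqdef\frac{n}{2\pi i}\int_{\Gamma_h}f(t)e^{-ntz}\,\rd t,
\qquad
E_f(t)\leqdef f(t)-\int_{-Z}^Ze^{ntz}w_f(z)\,\rd z.
\end{equation}
By Cauchy's theorem, $w_f$ does not depend on $h$.

\begin{lemma}\label{lem:signed}
The constant $Z$ can be chosen so that the following holds for $n$ large enough and $f\in\HH_{n,\eta}$.
\begin{enumerate}
\item[(i)] The function $w_f$ is real, and $|w_f(z)|\leq Cne^{-nV(z)+\eta n}$ on $[-Z,Z]$.
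\item[(ii)] Fix $\rho\in(0,1)$. If $\eta$ and $1/n$ are small enough in terms of $\rho$, then $w_f(z)\geq e^{-nV(z)-\eta n}$ on $[-1+\rho,Z]$.
\item[(iii)] Every polynomial $R(z)=\sum_kR_kz^k$ of degree at most $n$ satisfies
\[
\sum_k|R_k|\,n^{-k}\sup_{|t|\leq1/4}|E_f^{(k)}(t)|\leq e^{-2n}\max_{[0,1]}|R|.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We have
\begin{equation}\label{eq:real.part}
\re\Phi(x+iy)=\Phi(x)-(1+x)y^2.
\end{equation}
Let $|z|\leq Z$. On the horizontal parts of $\Gamma_h$, the derivative of $\re\{\Phi(t)-tz\}$ with respect to $x=\re t$ is
\begin{equation}\label{eq:horizontal}
\Phi'(x)-4Z^2-z\leq-2Z^2.
\end{equation}
Consequently,
\begin{equation}\label{eq:max.contour}
\max_{t\in\Gamma_h}\re\{\Phi(t)-tz\}=\Phi(h)-hz,\quad h\in[-1,Z].
\end{equation}
The choice $h=\sqrt{(1+z)_+}-1$ gives the bound in (i), and $w_f$ is real by symmetry.

For (ii), write $f=e^{n\Psi}$. By Cauchy's estimates, the first three derivatives of $\Psi-\Phi$ are $\OO(\eta)$ on the paths $\Gamma_h$. Hence $\Psi'(h)=z$ has a real solution $h$ with $1+h\geq\sqrt\rho/2$, close to $\sqrt{1+z}-1$. Since $y\mapsto\re(\Psi-\Phi)(h+iy)$ is even, \eqref{eq:real.part} gives
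\[
\re\Psi(h+iy)\leq\Psi(h)-(1+h-C\eta)y^2,\quad|y|\leq2Z.
\]
The horizontal parts are exponentially smaller by \eqref{eq:horizontal}. Laplace's method yields, uniformly in $z$ and $f$,
\[
w_f(z)=(1+\oo(1))\sqrt{\frac{n}{2\pi\Psi''(h)}}\;e^{n(\Psi(h)-hz)}.
\]
As $\Psi(h)-hz\geq-V(z)-\eta$, this proves (ii).

For (iii), let $|s|\leq1/2$. Integrating first in $z$, we get
\[
\int_{-Z}^Ze^{nsz}w_f(z)\,\rd z=\frac1{2\pi i}\int_{\Gamma_1}f(t)\,\frac{e^{n(t-s)Z}-e^{-n(t-s)Z}}{t-s}\,\rd t.
\]
In the term containing $e^{n(t-s)Z}$, move the path to $\Gamma_{-1}$. This produces the residue $f(s)$. By \eqref{eq:max.contour}, the two remaining integrals give $|E_f(s)|\leq CZe^{n(3-Z/2)}$. For $k\leq n$ and $|t|\leq1/4$, Cauchy's estimates give $n^{-k}|E_f^{(k)}(t)|\leq4^n\sup_{|s|\leq1/2}|E_f(s)|$. Finally, Bernstein's bound on the growth of a polynomial off an interval and Cauchy's estimates give
\begin{equation}\label{eq:coefficients}
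\sum_k|R_k|\leq e^{C_0n}\max_{[0,1]}|R|
\end{equation}
with an absolute constant $C_0$. So (iii) holds if $Z$ is large enough.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:moment} (a)]
Take $\rho,c_1\in(0,1)$ from Corollary~\ref{cor:range}, and let $I\leqdef[-1+\rho,Z]$. We keep $w_f$ on $I$ and add a correction that restores the moments. For polynomials $R$ of degree at most $\alpha n$, put
\[
\ell_f(R)\leqdef\sum_kR_kn^{-k}f^{(k)}(0)-\int_IRw_f .
\]
There is a unique polynomial $Q_f$ of degree at most $\alpha n$ such that $\ell_f(R)=\int_IRQ_fe^{-2nV}$ for all these $R$. Define
\begin{equation}
\nu_f\leqdef(w_f+Q_fe^{-2nV})\,\ind_I.
\end{equation}
This is linear in $f$, and $\widehat\nu_f-f$ vanishes at $0$ to an order larger than $\alpha n$.

On an interval $J\subseteq I$ of length $1/n$, the weight $e^{-nV}$ varies by a bounded factor. The expansion in Legendre polynomials gives $\max_J|R|\leq(n+1)\sqrt n\,\|R\|_{L^2(J)}$. Therefore
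\[
\|R\|_V\leqdef\max_I|R|e^{-nV}\leq Cn^{3/2}\|Re^{-nV}\|_{L^2(I)}.
\]
Applying this to $Q_f$, we obtain
\begin{equation}\label{eq:Q.bound}
\|Q_f\|_V^2\leq Cn^3\,|\ell_f(\overline{Q_f})|,
\end{equation}
where the bar conjugates the coefficients.

For any $f\in\HH$, \eqref{eq:w} and \eqref{eq:coefficients} show that $\sup_I|w_f|\leq e^{Cn}\|f\|$ and $|\ell_f(R)|\leq e^{Cn}\|f\|\|R\|_V$. With \eqref{eq:Q.bound}, this gives the first bound in \eqref{eq:moment.a}. The second follows from the Schwarz lemma.

Now let $f\in\HH_{n,\eta}$. Then
\[
\ell_f(R)=\sum_kR_kn^{-k}E_f^{(k)}(0)+\int_{-Z}^{-1+\rho}Rw_f .
\]
Since $V\leq1/4$ on $[0,1]$, Lemma~\ref{lem:signed} (i), (iii) and Corollary~\ref{cor:range} give $|\ell_f(R)|\leq Cne^{(\eta-c_1)n}\|R\|_V$. By \eqref{eq:Q.bound},
\[
|Q_f|e^{-2nV}\leq Cn^4e^{(\eta-c_1)n}e^{-nV}\quad\text{on }I.
\]
If $\eta<c_1/2$ is small enough, the right-hand side is smaller than $w_f$ for large $n$, by Lemma~\ref{lem:signed}~(ii). As $Q_f$ is real, we get $\nu_f\geq0$.
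\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:moment} (b)]
We first find a square $G^2$ whose integral against $w_f$ is negative. We then approximate $G$ by a polynomial in $e^{\tau z}$ of degree at most $\alpha n/2$.

\medskip\noindent
\emph{Step 1: a contour.}
Let $\mu$ and $U$ be as in Lemma~\ref{lem:potential}. Let $g$ be the Green function of the complement of $J\leqdef[-Z-1,Z+1]$ with pole at infinity, extended by $0$ on $J$. Put $U_1\leqdef U+(\alpha-\alpha_\star)g$. There is $c_0>0$ such that $(\alpha-\alpha_\star)g(z)\geq2c_0|\im z|$ for $|\im z|\leq1$.

For $y_0\in(0,1)$, let $\gamma\leqdef2c_0/y_0$, and let $\mathcal C$ be the boundary of the rectangle $|\re z|\leq Z+2$, $|\im z|\leq y_0$. We claim that, if $y_0$ is small enough, there is $c_2>0$ such that
\begin{equation}\label{eq:contour.gain}
\re\Big\{-z-\frac\gamma2(z+1)^2\Big\}-U_1(z)\leq\frac23-c_2,\quad z\in\mathcal C.
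\end{equation}
Indeed, by \eqref{eq:U.expansion},
\[
-\re z-U(z)\leq\frac23+\frac{c_0}2|z+1|+C|z+1|^2,\quad|z|\leq Z+3,
\]
where $C$ does not depend on $y_0$. On the horizontal sides, we have $|z+1|\geq y_0$ and
\[
-\frac\gamma2\re(z+1)^2-2c_0y_0=-\frac{c_0}{y_0}|z+1|^2.
\]
So the left-hand side of \eqref{eq:contour.gain} is at most $2/3+(C-c_0/(2y_0))|z+1|^2$ there. On the vertical sides, $\re(z+1)^2\geq1$, so it is at most $C-c_0/y_0$. This proves the claim.

\medskip\noindent
\emph{Step 2: a negative square.}
Write $f=e^{n\Psi}$. For $0<\theta<1/(4\gamma)$, put $h\leqdef-1-\theta$, $z_1\leqdef\Psi'(h)=-1+\theta^2+\oo(1)$, and
\[
G(z)\leqdef(z-z_1)\exp\Big\{\frac n2\Big(hz-\frac\gamma2(z-z_1)^2\Big)\Big\}.
\]
By \eqref{eq:w}, $|w_f(z)|\leq e^{Cn|z|}$ for real $|z|\geq Z$, with an absolute constant $C$. We fix $y_0$ so small that \eqref{eq:contour.gain} holds, $\gamma\geq1$, and $\int_{|z|>Z}G^2|w_f|\leq e^{-n}$ for large $n$. The parameter $\theta$ is fixed last, and the terms $\oo(1)$ below are for fixed $\theta$.

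A Gaussian integration gives
\[
\int_\R G^2w_f=\frac{n}{2\pi i}\sqrt{\frac{2\pi}{n\gamma}}\int_{\Gamma_h}\Big\{\frac1{n\gamma}+\frac{(t-h)^2}{\gamma^2}\Big\}e^{n\Xi(t)}\,\rd t,
\]
where $\Xi(t)\leqdef\Psi(t)-z_1(t-h)+(t-h)^2/(2\gamma)$. We have $\Xi'(h)=0$ and $\Xi''(h)\to\sigma\leqdef1/\gamma-2\theta>0$. By \eqref{eq:real.part},
\[
\re\Xi(h+iy)=\Psi(h)-(\sigma+\oo(1))y^2/2
\]
uniformly for $|y|\leq2Z$. By \eqref{eq:horizontal}, $\re\Xi$ is decreasing in $\re t$ on the horizontal parts of $\Gamma_h$. Laplace's method gives
\[
\int_\R G^2w_f=\frac{e^{n\Psi(h)}}{n\gamma\sqrt{\gamma\sigma}}\Big(1-\frac1{\gamma\sigma}+\oo(1)\Big).
\]
Since $\gamma\sigma<1$ and $\Phi(-1)=2/3$, we conclude that
\begin{equation}\label{eq:negative}
\int_{-Z}^ZG^2w_f\leq-e^{n(2/3-C\theta-\oo(1))}.
\end{equation}

\medskip\noindent
\emph{Step 3: interpolation.}
Choose $\lfloor\alpha n/2\rfloor+1$ distinct nodes in $J$ such that $2/n$ times their counting measure converges weakly to $\mu$ plus $\alpha-\alpha_\star$ times the arcsine law of $J$. Let $\Omega$ be the polynomial with these zeros, normalized so that $(2/n)\log|\Omega|\to U_1$ locally uniformly off $J$. Since $|\Omega(x)|\leq|\Omega(x+iy)|$ and $U_1$ is continuous, we also have
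\[
(2/n)\log|\Omega|\leq U_1+\oo(1)\leq V+\oo(1)\quad\text{uniformly on }J.
\]

Let $\varphi(z)\leqdef(e^{\tau z}-1)/\tau$. Both $\varphi$ and its inverse converge to the identity uniformly on bounded subsets of $\CC$. Let $p$ be the real polynomial of degree at most $\alpha n/2$ that interpolates $G\circ\varphi^{-1}$ at the nodes. For $z\in[-Z,Z]$, Hermite's formula reads
\[
G(z)-p(\varphi(z))=\frac{\Omega(\varphi(z))}{2\pi i}\oint_{\mathcal C}\frac{G(\varphi^{-1}(\zeta))}{\Omega(\zeta)(\zeta-\varphi(z))}\,\rd\zeta .
\]
From \eqref{eq:contour.gain}, and from $-z\leq V(z)+2/3$, we get on $[-Z,Z]$
\[
|G-p\circ\varphi|^2\leq e^{n(V+2/3-c_2+C\theta+\oo(1))},
\qquad
G^2\leq e^{n(V+2/3+C\theta+\oo(1))}.
\]
Put $R\leqdef p^2$. By Lemma~\ref{lem:signed} (i),
\[
\int_{-Z}^Z|G^2-R\circ\varphi|\,|w_f|\leq e^{n(2/3-c_2/2+C\theta+\oo(1))}.
\]
The constants $c_2$ and $C$ do not depend on $\theta$. We fix $\theta$ small enough and compare with \eqref{eq:negative}. Since $V\leq1/4$ on $[0,1]$, we obtain, eventually,
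\begin{equation}\label{eq:R.negative}
\int_{-Z}^Z(R\circ\varphi)\,w_f\leq-2,\qquad\max_{[0,1]}|R|\leq e^n.
\end{equation}

\medskip\noindent
\emph{Step 4: conclusion.}
Write $R(\varphi(z))=\sum_{0\leq j\leq\alpha n}b_je^{j\tau z}$. By \eqref{eq:coefficients}, $\sum_j|b_j|\leq e^{Cn}|\tau|^{-\alpha n}$. If $\Delta$ is the forward difference with step $\tau/n$, then
\[
\sum_jb_jf(j\tau/n)=\int_{-Z}^Z(R\circ\varphi)\,w_f+\sum_kR_k\tau^{-k}\Delta^kE_f(0).
\]
We have $|\tau^{-k}\Delta^kE_f(0)|\leq n^{-k}\sup_{|t|\leq1/4}|E_f^{(k)}(t)|$. So the right-hand side is at most $-1$, by \eqref{eq:R.negative} and Lemma~\ref{lem:signed} (iii). We may assume that the left-hand side of \eqref{eq:moment.b} is finite, and then
\[
\sum_jb_j\widehat\nu(j\tau/n)=\int(R\circ\varphi)\,\rd\nu\geq0.
\]
Subtracting these two relations gives \eqref{eq:moment.b}.
\end{proof}

\section{Applications}\label{sec:applications}

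We apply Theorem~\ref{thm:moment} to a single count in Section~\ref{sec:deficiency}, and to Poisson and multinomial vectors in Section~\ref{sec:dimension}.

\subsection{The Le Cam deficiency between Poisson and Gaussian experiments}\label{sec:deficiency}

The comparison of Poisson and Gaussian observations underlies the asymptotic equivalence of density estimation and white noise \citep{Nussbaum1996,BCLZ2004}, for which \cite{RaySchmidtHieber2018} obtained sharp rates. These works compare experiments of the same size, and the resulting rates are polynomial.

\cite{LouBreslerPananjady2024,LouBreslerPananjady2025} showed that much smaller errors are possible if some signal is given up. In their second paper, a Gaussian location model is converted into other location models, or into Gaussian models with a nonlinear mean. The loss in signal-to-noise ratio is a factor polylogarithmic in the inverse error. We take from them the idea of starting with a signed kernel. We then restore the moments of the part that is removed, and this is the source of the factor $\log(1/\e)$ below.

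\begin{theorem}[Rate of the deficiency]\label{thm:main}
Let $(\mathscr E,\mathscr F)$ be either $(\mathscr P_{1+\e},\mathscr Q_1)$ or $(\mathscr Q_{1+\e},\mathscr P_1)$. As $\e\to0$ and $\e^3\lambda_0\to\infty$,
\begin{equation}\label{eq:main}
\delta(\mathscr E,\mathscr F)=\exp\Big\{-\Big(\frac{\pi^2}{24}+\oo(1)\Big)\,\e^3\lambda_0\log\frac1\e\Big\}.
\end{equation}
The same formula holds if total variation is replaced by $H$ in \eqref{eq:deficiency}, and also if the parameter is restricted to $[\lambda_0,2\lambda_0]$.
\end{theorem}

\begin{remark}
There is no upper restriction on $\lambda_0$ in terms of $\e$. In particular, for each small fixed $\e$, the deficiency decays exponentially in $\lambda_0$, and \eqref{eq:main} gives the exponent to first order in $\e$. We do not determine the exact exponent for a fixed $\e$.
\end{remark}

We treat both directions at once. The \emph{count} of a Poisson observation $K$ is $K$ itself, and the count of a Gaussian observation $Y$ is $Y^2$. At exposure $1$, the count has generating function $a(s)e^{\lambda\psi(s)}$, where
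\begin{equation}\label{eq:mgf}
\begin{alignedat}{3}
&\text{Poisson:}\quad&&a(s)=1,\quad&&\psi(s)=e^s-1=s+\tfrac12s^2+\tfrac16s^3+\cdots,\\
&\text{Gaussian:}\quad&&a(s)=(1-s/2)^{-1/2},\quad&&\psi(s)=\frac{s}{1-s/2}=s+\tfrac12s^2+\tfrac14s^3+\cdots.
\end{alignedat}
\end{equation}
We use the index $1$ for the source and $2$ for the target. Let $X$ be the source count divided by $1+\e$. Put $\psi_\e(s)\leqdef(1+\e)\psi_1(s/(1+\e))$. The generating functions of $X$ and of the target count are
\[
M_\lambda(s)\leqdef a_1\Big(\frac s{1+\e}\Big)e^{\lambda\psi_\e(s)},
\qquad
\widetilde M_\lambda(s)\leqdef a_2(s)e^{\lambda\psi_2(s)}.
\]
Let $s_0>0$ be a small absolute constant. For $\e$ small and $s=h+i\xi$ with $|s|\leq s_0$,
\begin{equation}\label{eq:M.bound}
|M_\lambda(s)|+|\widetilde M_\lambda(s)|\leq C\exp\big\{\lambda\big(h+h^2/2+C|h|^3-\xi^2/4\big)\big\}.
\end{equation}

For $|s|\leq s_0$, define
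\[
\omega(s)\leqdef\psi_\e^{-1}(\psi_2(s))-s,
\qquad
A(s)\leqdef\frac{a_2(s)}{a_1((s+\omega(s))/(1+\e))}=1+\OO(|s|).
\]
These functions do not depend on $\lambda$, and we have the exact identity
\begin{equation}\label{eq:identity}
\widetilde M_\lambda(s)=A(s)\,M_\lambda(s+\omega(s)),\quad\lambda\geq0.
\end{equation}
Formally, it says that the target count arises by adding to $X=x$ a displacement with generating function $A(s)e^{x\omega(s)}$. Let $\kappa\leqdef\psi_2'''(0)-\psi_1'''(0)=\pm1/2$. By \eqref{eq:mgf},
\begin{equation}\label{eq:omega}
\omega(s)=\frac\e2s^2+\frac\kappa6s^3+\OO(\e^2|s|^2+|s|^4).
\end{equation}
With $\beta\leqdef\e/\kappa=\pm2\e$, this becomes
\begin{equation}\label{eq:omega.scaled}
\omega(\beta t)=2\e^3\{\Phi(t)+\OO(\e)\},\quad|t|\leq3Z.
\end{equation}
From now on, $L\leqdef\log(1/\e)$. We first construct a kernel when $\lambda$ is roughly known.

\begin{lemma}\label{lem:local}
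Fix $\alpha\in(0,\alpha_\star)$. There are $\eta_1,C>0$ with the following property. If $\e$ is small enough and $n\leqdef2\e^3\lambda_1$ is large enough, then there is a Markov kernel $T$ such that
\[
H(\mathbb S_\lambda T,\mathbb T_\lambda)\leq e^{Cn}(\e L)^{\alpha n/2}\quad\text{whenever }|\lambda/\lambda_1-1|\leq\eta_1.
\]
\end{lemma}

\begin{proof}
Let $v\leqdef\e^2\lambda_1=n/(2\e)$, and let $\phi_v$ be the $\mathrm{Normal}(0,v)$ density. We call a quantity \emph{negligible} if it is $\OO(e^{-cv})$. It remains negligible after multiplication by $e^{CnL}$, and in particular by a fixed power of $\lambda_1$.

\medskip\noindent
\emph{The kernel.}
For $x\geq0$, put
\[
f_x(t)\leqdef A(\beta t)\exp\{x\,\omega(\beta t)-v\beta^2t^2/2\}.
\]
Then $f_x(0)=1$ and $\|f_x\|\leq e^{Cn+C\e^3x}$. Take $\eta$ from Theorem~\ref{thm:moment} (a). By \eqref{eq:omega.scaled} and $v\beta^2=2\e n$, there is $\eta_1\in(0,1/4)$ such that $f_x\in\HH_{n,\eta}$ for $|x/\lambda_1-1|\leq2\eta_1$. For these $x$, the function $\nu_{f_x}$ is a probability density.

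If $|X/\lambda_1-1|\leq2\eta_1$, draw $z$ from $\nu_{f_X}$ and set $X_1\leqdef X+nz/\beta$. Otherwise, set $X_1\leqdef X$. For the Gaussian target, draw $y$ from the density $\phi_v(y-X_1)$ and output $\sqrt{y_+}$. For the Poisson target, draw an integer $y$ with probability proportional to $\phi_v(y-X_1)$ and output $y_+$.

By Poisson summation, the normalizing sum in the second case is $1$ up to a negligible error, uniformly in $X_1$. In the first case, the target observation is negative with negligible probability. It is therefore enough to compare
\[
r(y)\leqdef\EE\,\phi_v(y-X_1)
\]
with the density $q(y)$ of the target count, relative to Lebesgue or counting measure.

\medskip\noindent
\emph{The bulk.}
Let $\zeta\leqdef(y-\lambda)/\sqrt\lambda$, and call $\{|\zeta|\leq3\sqrt{nL}\}$ the bulk. In the bulk, $|\zeta|^3/\sqrt\lambda=\oo(n)$. By \eqref{eq:M.bound} and Chernoff's inequality, $X$ and the target count deviate from $\lambda$ by more than $2\sqrt{nL\lambda}$ with probability at most $e^{-2nL+\oo(n)}$. Moreover, $|X_1-X|\leq Z\e^2\lambda_1\ll\sqrt{nL\lambda}$ and $v\ll\lambda$. Hence $r$ and $q$ both have mass at most $\e^n$ outside the bulk. In the bulk,
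\begin{equation}\label{eq:q.lower}
q(y)\geq c\lambda^{-1/2}\exp\{-\zeta^2/2-C|\zeta|^3/\sqrt\lambda\}\geq e^{-n}\lambda^{-1/2}e^{-\zeta^2/2}.
\end{equation}
For the Poisson law, this follows from Stirling's formula \citep[Lemma~2.1]{Ouimet2021a}. For the Gaussian law, it follows from $q(y)\geq(2\pi y)^{-1/2}e^{-2(\sqrt y-\sqrt\lambda)^2}$. It remains to prove that, in the bulk,
\begin{equation}\label{eq:pointwise}
|r(y)-q(y)|\leq e^{Cn}(\e L)^{\alpha n/2}\,\lambda^{-1/2}e^{-\zeta^2/2}.
\end{equation}
Indeed, \eqref{eq:q.lower} and \eqref{eq:pointwise} give $|r/q-1|\leq e^{Cn}(\e L)^{\alpha n/2}$ there, and the lemma follows from $(\sqrt r-\sqrt q)^2\leq q\,|r/q-1|^2$.

\medskip\noindent
\emph{Fourier inversion.}
Define
\[
\widetilde r(y)\leqdef\EE\int_{-Z}^Z\phi_v(y-X-nz/\beta)\,\nu_{f_X}(z)\,\rd z,
\]
with no restriction on $X$. The event $|X/\lambda_1-1|>2\eta_1$ has probability $\OO(e^{-c\lambda_1})$. So $r-\widetilde r$ is uniformly negligible, by \eqref{eq:moment.a} and the Cauchy--Schwarz inequality.

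Fix $y$ in the bulk, and let $s=h+i\xi$ with $h\leqdef\zeta/\sqrt\lambda$. Note that $|h|\ll\e$. Since $f\mapsto\nu_f$ is linear and bounded,
\begin{equation}\label{eq:r.transform}
\int_\R e^{sx}\,\widetilde r(x)\,\rd x=e^{vs^2/2}\,\widehat\nu_{F_s}(s/\beta),
\end{equation}
where
\[
F_s(t)\leqdef\EE[e^{sX}f_X(t)]=A(\beta t)e^{-v\beta^2t^2/2}M_\lambda(s+\omega(\beta t)).
\]
By \eqref{eq:M.bound} and \eqref{eq:omega.scaled},
\begin{equation}\label{eq:F.bound}
e^{-hy}\,|e^{vs^2/2}|\,\|F_s\|\leq e^{Cn}e^{-\zeta^2/2}\times
\begin{cases}
e^{-\lambda\xi^2/4},&|\xi|\leq s_0/2,\\
e^{-v\xi^2/2},&\xi\in\R.
\end{cases}
\end{equation}
Also, $|\widehat\nu_{F_s}(s/\beta)|\leq e^{Cn}\|F_s\|$, because $|h/\beta|\leq1$. So the range $|\xi|>\e$ contributes negligibly to the inversion of \eqref{eq:r.transform} at $y$.

The same is true for the inversion of $\widetilde M_\lambda$. In the Poisson case, we integrate over $|\xi|\leq\pi$ and use $\re\psi_2(s)=\psi_2(h)-e^h(1-\cos\xi)$. In the Gaussian case, $\widetilde M_\lambda(s)=e^{-2\lambda}u^{1/2}e^{2\lambda u}$ with $u=u(s)\leqdef(1-s/2)^{-1}$. We subtract $e^{-2\lambda}u^{1/2}$, which is the transform of $e^{-2\lambda}$ times a gamma density and contributes negligibly. The remainder is bounded by the integrable function $2\lambda|u|^{3/2}e^{2\lambda(\re u-1)}$, and $\re u(s)\leq u(h)-c\min(\xi^2,1)$.

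For $|\xi|\leq\e$, we have $|s/\beta|\leq1$, and \eqref{eq:identity} says that $\widetilde M_\lambda(s)=e^{vs^2/2}F_s(s/\beta)$. Thus, up to a negligible error,
\[
r(y)-q(y)=\frac1{2\pi}\int_{-\e}^{\e}e^{-sy+vs^2/2}\,\big\{\widehat\nu_{F_s}(s/\beta)-F_s(s/\beta)\big\}\,\rd\xi .
\]
Since $|s|^2\leq(9nL+\lambda\xi^2)/\lambda$, we have
\[
|s/\beta|^{\alpha n}\leq(C\e L)^{\alpha n/2}\Big(1+\frac{\lambda\xi^2}{9nL}\Big)^{\alpha n/2}\leq(C\e L)^{\alpha n/2}e^{\lambda\xi^2/18}.
\]
Now \eqref{eq:moment.a} and \eqref{eq:F.bound} give \eqref{eq:pointwise}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
It suffices to prove the upper bound for $H$ on $[\lambda_0,\infty)$, and the lower bound for total variation on $[\lambda_0,2\lambda_0]$.

\medskip\noindent
\emph{Upper bound.}
An observation at exposure $t+t'$ can be split into independent observations at exposures $t$ and $t'$. For the Poisson law, this is done by thinning. For the Gaussian law, one rotates the pair formed by the observation and an independent $\mathrm{Normal}(0,1/4)$ variable.

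Split the source into parts of exposures $\e^2$ and $1+\e'$, where $\e'\leqdef\e-\e^2$. Let $X_0$ be the count of the first part, and let $\lambda_1\leqdef\lceil\max(\lambda_0,X_0/\e^2)\rceil$. By Chernoff's inequality, $|\lambda/\lambda_1-1|\leq\eta_1$ except with probability $\OO(e^{-c\e^2\lambda_0})$. Apply the kernel of Lemma~\ref{lem:local}, with parameters $\e'$ and $\lambda_1$, to the second part. Since $\lambda_1\geq\lambda_0$ and $H^2$ is convex, the resulting kernel satisfies
\[
\sup_{\lambda\geq\lambda_0}H^2(\mathbb S_\lambda T,\mathbb T_\lambda)\leq e^{-(2\alpha-\oo(1))\e^3\lambda_0L}+Ce^{-c\e^2\lambda_0}.
\]
The first term dominates. Letting $\alpha\uparrow\alpha_\star$ gives the upper bound.

\medskip\noindent
\emph{Lower bound.}
Consider any kernel with total variation error at most $\delta$ on $[\lambda_0,2\lambda_0]$, and let $X'$ be the count of its output. Fix $\alpha\in(\alpha_\star,1)$ and $\rho\in(0,1)$. Put
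\[
\lambda\leqdef(1+\rho)\lambda_0,\qquad n\leqdef2\e^3\lambda,\qquad s_1\leqdef\sqrt{n/\lambda},\qquad B\leqdef[\lambda-2\sqrt{nL\lambda},\infty).
\]
We will show that the generating function of $X'-X$ is almost determined on $[-s_1,0]$.

Let $s\in[-s_1,0]$. The tilted law $e^{-sX}\mathbb S_\lambda/M_\lambda(-s)$ is a mixture of source laws. For the Poisson source, it is $\mathbb S_{\lambda'}$ with $\lambda'=\lambda e^{-s/(1+\e)}$. For the Gaussian source with mean $\vartheta\leqdef\sqrt{(1+\e)\lambda}$, it is $\mathrm{Normal}(k\vartheta,k/4)$, where $k\leqdef(1+s/(2+2\e))^{-1}\geq1$. This is the mixture of the laws $\mathrm{Normal}(\vartheta',1/4)$ over $\vartheta'\sim\mathrm{Normal}(k\vartheta,(k-1)/4)$. We then put $\lambda'\leqdef\vartheta'^2/(1+\e)$, so that $X$ has generating function $M_{\lambda'}$ whatever the sign of $\vartheta'$.

Let $\Pi_s$ be the law of $\lambda'$. In both cases, except with probability $\OO(e^{-c\lambda})$, the component of the mixture is $\mathbb S_{\lambda'}$ with $\lambda'\in[\lambda_0,2\lambda_0]$. Let $\Lambda_s$ be $M_\lambda(-s)$ times the $\Pi_s$-mixture of the laws of the target count. By \eqref{eq:M.bound}, $M_\lambda(-s)\sup_{y\in B}e^{sy}\leq e^{Cn\sqrt L}$. Therefore
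\begin{equation}\label{eq:transfer}
\Big|\EE_\lambda\big[e^{s(X'-X)}\ind_{\{X'\in B\}}\big]-\int_Be^{sy}\Lambda_s(\rd y)\Big|\leq e^{Cn\sqrt L}(\delta+Ce^{-c\lambda}).
\end{equation}

For small real $s'$, the identity \eqref{eq:identity} gives
\begin{equation}\label{eq:Lambda}
\begin{aligned}
\int e^{s'y}\Lambda_s(\rd y)&=A(s')M_\lambda(-s)\int M_{\lambda'}(s'+\omega(s'))\,\Pi_s(\rd\lambda')\\
&=A(s')M_\lambda(s'-s+\omega(s')).
\end{aligned}
\end{equation}
Take first $s'=s-u$, where $u\leqdef2\sqrt L\,s_1$. On $B^c$, we have $1\leq e^{-u(y-\lambda)-4nL}$. By \eqref{eq:omega}, $\lambda(u^3+|\omega(s-u)|)=\oo(n)$. So \eqref{eq:M.bound} yields
\begin{equation}\label{eq:Lambda.tail}
\int_{B^c}e^{sy}\Lambda_s(\rd y)\leq e^{-4nL+\lambda u^2/2+\oo(n)}=e^{-2nL+\oo(n)}.
\end{equation}

Now let $\nu$ be the law of $\beta(X'-X)/n$ under $\lambda$, restricted to the event $\{X'\in B\}$. Put
\[
f(t)\leqdef A(\beta t)M_\lambda(\omega(\beta t)),\qquad\tau\leqdef-s_1/\beta,\qquad\text{so that }|\tau|=\sqrt{\e/2}.
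\]
Combining \eqref{eq:transfer}, \eqref{eq:Lambda.tail} and \eqref{eq:Lambda} with $s'=s$, we obtain
\[
|\widehat\nu(t)-f(t)|\leq e^{Cn\sqrt L}\,\delta+\e^n\quad\text{for all $t$ between $0$ and $\tau$}.
\]
The measure $\nu$ is positive, and $f\in\HH_{n,C\e}$ by \eqref{eq:omega.scaled}. By Theorem~\ref{thm:moment} (b), the right-hand side is at least $e^{-Cn}\e^{\alpha n/2}$. Hence
\[
\delta\geq e^{-Cn\sqrt L}\e^{\alpha n/2}=\exp\{-(\alpha(1+\rho)+\oo(1))\,\e^3\lambda_0L\}.
\]
Letting $\alpha\downarrow\alpha_\star$ and $\rho\downarrow0$ completes the proof.
\end{proof}

\subsection{The number of additional observations in high dimension}\label{sec:dimension}

For a multinomial experiment with $N$ trials and $m$ cells of comparable probabilities, \cite{Carter2002} bounded the Le Cam distance to a Gaussian experiment by $Cm\log m/\sqrt N$. \cite{Ouimet2021b} removed the logarithm. These bounds are informative only when $m$ is small compared with $\sqrt N$. We consider much larger $m$, and we measure the gap between the two experiments in observations. Within a single model, the value of additional observations was studied by \cite{LeCam1974} and \cite{Mammen1986}.

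We start with independent counts. Write $\mathscr E^d$ for the product of $d$ copies of $\mathscr E$, each with its own parameter.

\begin{theorem}[Sharp threshold]\label{thm:product}
Let $(\mathscr E,\mathscr F)$ be either $(\mathscr P_{1+\e},\mathscr Q_1)$ or $(\mathscr Q_{1+\e},\mathscr P_1)$, with $\e\geq0$. Assume that $\lambda_0\to\infty$ and $\log\lambda_0\ll\log d\ll\lambda_0$, and let $\e_\star$ be as in \eqref{eq:eps.star}. Then
\[
\delta(\mathscr E^d,\mathscr F^d)\to
\begin{cases}
0,&\text{if }\liminf\e/\e_\star>1,\\
1,&\text{if }\limsup\e/\e_\star<1.
\end{cases}
\]
The same holds if the parameter is restricted to $[\lambda_0,2\lambda_0]^d$.
\end{theorem}

\begin{proof}
The deficiency is nonincreasing in $\e$, because exposure can be split off and discarded. So we may take $\e=x\e_\star$ for a fixed $x>0$, $x\neq1$. The assumptions give $\e\to0$, $\e^3\lambda_0\to\infty$ and $\log(1/\e)\sim\frac13\log(\lambda_0/\log d)$. The square of the right-hand side of \eqref{eq:main} is therefore $d^{-x^3+\oo(1)}$.

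If $x>1$, apply the kernel of Theorem~\ref{thm:main} to each coordinate. The squared Hellinger error is at most $d^{1-x^3+\oo(1)}\to0$. If $x<1$, then $d\,\delta(\mathscr E,\mathscr F)^2\to\infty$, and Lemma~\ref{lem:product} applies.
\end{proof}

Now fix $b\in(0,1)$, and let $\Theta$ be the set of probability vectors $(p_1,\dots,p_m)$ with $\min_ip_i\geq b/m$. Define
\[
\mathscr M_N\leqdef\{\mathrm{Multinomial}(N,p)\}_{p\in\Theta},
\qquad
\mathscr G_N\leqdef\Big\{\bigotimes_{i=1}^m\mathrm{Normal}(\sqrt{Np_i},1/4)\Big\}_{p\in\Theta}.
\]

\begin{corollary}\label{cor:multinomial}
Assume that $N\to\infty$, $\log m\sim\log N$ and $m\log m\ll N$. Let
\begin{equation}
r_\star\leqdef\bigg(\frac{36}{\pi^2b}\cdot\frac{N^2\,m\log m}{\log(N/(m\log m))}\bigg)^{1/3},
\end{equation}
and let $r\geq0$ be an integer that depends on $N$. Then $\delta(\mathscr M_{N+r},\mathscr G_N)$ and $\delta(\mathscr G_{N+r},\mathscr M_N)$ both tend to $0$ if $\liminf r/r_\star>1$. Both tend to $1$ if $\limsup r/r_\star<1$.
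\end{corollary}

For example, if $m\sim N/\log^2N$, the fraction of additional observations that is necessary and sufficient is asymptotic to $\{36/(\pi^2b\log N\log\log N)\}^{1/3}$.

\begin{proof}
Let $\mathscr N_N$ be the experiment on $\Theta$ with independent $\mathrm{Poisson}(Np_i)$ coordinates. Suppose that $N_1\sim N_2\sim N$ and $N_2-N_1\geq N^{3/5}$. By discarding randomly chosen observations, we get $\delta(\mathscr M_{N_2},\mathscr N_{N_1})\to0$ and $\delta(\mathscr N_{N_2},\mathscr M_{N_1})\to0$. Since $N^{3/5}\ll r_\star$, the triangle inequality allows us to replace $\mathscr M$ by $\mathscr N$ in all four assertions.

Put $\lambda_0\leqdef bN/m$ and $\e\leqdef r/N$. If $\log d\sim\log m$, the assumptions of Theorem~\ref{thm:product} hold and $N\e_\star\sim r_\star$. With $d=m$, this gives the convergence to $0$.

For the convergence to $1$, take $d\leqdef\lfloor m/\log m\rfloor$. Let $p_1,\dots,p_d$ vary freely in $[b/m,2b/m]$, and let $\sigma=\oo(1)$ be their sum. Let the other cells share the mass $1-\sigma$ equally. For large $N$, these vectors belong to $\Theta$.

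On this subset, the last $m-d$ coordinates of the source can be simulated from the first $d$. Indeed, add the first $d$ counts, subtract $d/4$ in the Gaussian case, divide by $N+r$, and project onto $[0,1/2]$. The resulting estimator satisfies
\[
\EE(\widehat\sigma-\sigma)^2\leq\sigma/N+d/N^2\ll1/N.
\]
Draw the last $m-d$ coordinates with $\widehat\sigma$ in place of $\sigma$. The total variation error is at most $C\sqrt N\,\EE|\widehat\sigma-\sigma|\to0$. So the deficiency on $\Theta$ is at least $\delta(\mathscr E^d,\mathscr F^d)-\oo(1)$, where the parameter set is $[\lambda_0,2\lambda_0]^d$. This tends to $1$ by Theorem~\ref{thm:product}.
\end{proof}

\begin{appendices}

\section{Technical lemmas}

The first lemma computes the equilibrium measure for the field \eqref{eq:V} whose support begins at $-1$. Let $\Sigma\leqdef[-1,\pi^2/4-1]$.

\begin{lemma}[The critical equilibrium measure]\label{lem:potential}
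The measure
\[
\mu(\rd z)\leqdef\frac2{\pi^2}\sqrt{1+z}\,\arcosh\Big(\frac{\pi}{2\sqrt{1+z}}\Big)\ind_\Sigma(z)\,\rd z
\]
has mass $\pi^2/24$. Let $U(z)$ be $\int\log|z-y|\,\mu(\rd y)$ plus the constant that makes $U(-1)=V(-1)$. Then $U$ is Lipschitz on $\CC$, $U=V$ on $\Sigma$, $U\leq V$ on $\R$, and
\begin{equation}\label{eq:U.expansion}
U(z)=-\re z-\frac23+\oo(|z+1|)\quad\text{as }z\to-1\text{ in }\CC.
\end{equation}
\end{lemma}

\begin{proof}
We use the variable $x=1+z$. Let $\mu_r$ be the arcsine law on $[0,r^2]$, with density $1/(\pi\sqrt{x(r^2-x)})$. Integrating in $r$ shows that
\[
\mu(\rd x)=\frac2\pi\int_0^{\pi/2}x\,\mu_r(\rd x)\,\rd r.
\]
Its mass is $\frac2\pi\int_0^{\pi/2}\frac{r^2}2\,\rd r=\pi^2/24$. The Cauchy transform of $\mu_r$ is $x^{-1}(1-r^2/x)^{-1/2}$. So, for $x\notin[0,\pi^2/4]$,
\[
S(x)\leqdef\int\frac{\mu(\rd y)}{x-y}=\frac2\pi\int_0^{\pi/2}\frac{\rd r}{\sqrt{1-r^2/x}}-1=\frac2\pi\sqrt x\,\arcsin\Big(\frac\pi{2\sqrt x}\Big)-1.
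\]
This function is bounded, and $S(x)+1=\OO(|x|^{1/2}\log(1/|x|))$ as $x\to0$. Since $U$ is continuous and has gradient $(\re S,-\im S)$ off $\Sigma$, it is Lipschitz and satisfies \eqref{eq:U.expansion}.

On the real line, $V'=\sqrt{x_+}-1$. For $0<x<\pi^2/4$, the boundary values of $S$ have real part $\sqrt x-1$, so $U=V$ on $\Sigma$. For $x>\pi^2/4$, we have $S(x)<\sqrt x-1$, and for $x<0$ we have $S(x)>-1$. Hence $U\leq V$ on $\R$.
\end{proof}

The next inequality is of the type studied by \cite{MhaskarSaff1985}. It is used in the proof of Theorem~\ref{thm:moment} (a).

\begin{corollary}\label{cor:range}
Fix $\alpha\in(0,\alpha_\star)$. There are $\rho,c_1\in(0,1)$ such that every polynomial $R$ of degree at most $\alpha n$ satisfies
\[
|R(z)|e^{-nV(z)}\leq e^{-c_1n}\max_{[-1+\rho,2]}|R|e^{-nV},\quad z\in(-\infty,-1+\rho].
\]
\end{corollary}

\begin{proof}
Normalize $R$ so that $\max_\Sigma|R|e^{-nV}=1$. Let $g$ be the Green function of $\CC\setminus\Sigma$ with pole at infinity. The function $n^{-1}\log|R|-U+(\alpha_\star-\alpha)g$ is subharmonic off $\Sigma$, bounded above near infinity, and nonpositive on $\Sigma$. By the maximum principle,
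\begin{equation}\label{eq:max.principle}
n^{-1}\log|R|\leq U-(\alpha_\star-\alpha)g\quad\text{on }\CC.
\end{equation}

Let $z$ be real with $|z+1|\leq\rho$. A fixed proportion of the circle with center $z$ and radius $2\rho$ has real part at most $-1-\rho/2$, and $g\geq c\sqrt\rho$ there. Average \eqref{eq:max.principle} over this circle. Since $\log|R|$ is subharmonic and $U$ is Lipschitz,
\[
n^{-1}\log|R(z)|\leq V(z)+C\rho-c\sqrt\rho.
\]
For $\rho$ small enough, this is at most $V(z)-c_1$ for some $c_1\in(0,1)$. For $z\leq-1-\rho$, the same bound follows directly from \eqref{eq:max.principle}, after decreasing $c_1$ if necessary. In particular, the maximum over $\Sigma$ is attained in $[-1+\rho,2]$, and the claim follows.
\end{proof}

The last lemma is used in the proof of Theorem~\ref{thm:product}. Related lower bounds for product models appear in \cite{RaySchmidtHieber2018} and \cite{Axelrod2022}. We rely on the randomization criterion (\citealp{LeCam1964}; \citealp[Chapter~6]{Torgersen1991}). For dominated experiments on standard Borel spaces, it states that $\delta(\mathscr E,\mathscr F)$ is the supremum of the Bayes risk in $\mathscr E$ minus the Bayes risk in $\mathscr F$. The supremum is over finitely supported priors, finite action sets and losses with values in $[0,1]$.

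\begin{lemma}\label{lem:product}
Let $\mathscr E$ and $\mathscr F$ be dominated experiments on standard Borel spaces with $\delta(\mathscr E,\mathscr F)>0$. Then
\[
\delta(\mathscr E^d,\mathscr F^d)\geq1-\frac{3}{d\,\delta(\mathscr E,\mathscr F)^2}.
\]
\end{lemma}

\begin{proof}
Take a decision problem as above whose Bayes risks satisfy $D\leqdef R_{\mathscr E}-R_{\mathscr F}>0$. Draw the $d$ parameters independently from its prior. Let $B$ be the event that the sum of the $d$ losses is at most $d(R_{\mathscr E}+R_{\mathscr F})/2$. For the coordinatewise Bayes rule in $\mathscr F^d$, Chebyshev's inequality shows that $B$ has probability at least $1-1/(dD^2)$.

Now consider any randomized rule in $\mathscr E^d$, with observations $X_1,\dots,X_d$. Let $\varrho(X_i)$ be the minimal posterior expected loss in coordinate $i$. These variables are independent with mean $R_{\mathscr E}$. Given the observations and the actions, the parameters are independent, and the $i$-th loss has mean at least $\varrho(X_i)$. So the total loss is at least $\sum_i\varrho(X_i)+W$, where $W$ is conditionally centered with variance at most $d/4$. This lower bound has mean $dR_{\mathscr E}$ and variance at most $d/2$. Hence $B$ has probability at most $2/(dD^2)$.

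A kernel from $\mathscr E^d$ to $\mathscr F^d$, followed by the coordinatewise Bayes rule, is a rule in $\mathscr E^d$. Its total variation error is therefore at least $1-3/(dD^2)$. Letting $D\uparrow\delta(\mathscr E,\mathscr F)$ completes the proof.
\end{proof}

\end{appendices}

\end{document}
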